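\documentclass[11pt,letterpaper]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vf}{\bm{f}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\cost}{\operatorname{cost}}

\title{\textbf{\Large Goemans's Conjecture on Rybin's Network:\\ All Counterexamples from One Random Shift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goemans conjectured that a single-source flow can always be made unsplittable at no extra cost, with no arc load rising by more than the largest demand. Rybin refuted this on a network with seven vertices. Ge, Xie, Li, and Li then proved that four inequalities describe exactly the flows on that network for which the conjecture fails. Their proof reduces the cost vector, separates the possible conflict patterns, and describes a polytope for each, in one case through the stable-set theorem for bipartite graphs. In this paper, we replace these steps by one application of systematic sampling. The route shares of the three terminals are laid end to end and rounded by a random shift of the integers. Only one outcome can overload an arc, namely the one that selects the two outer terminals and skips the middle one. Since any terminal may be placed in the middle, all four inequalities follow. The proof has no case analysis and relies on no outside result. It also yields short proofs of the two companion theorems, on the uniqueness of the topology and on the possible demands.
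\end{abstract}

\section{Introduction}

A shipping plan computed by linear programming may spread one customer's order over several routes, although the order has to travel in one piece. The single-source unsplittable flow problem asks how much is lost when such a plan is rounded to one route per customer. \citet{DGG} proved that the rounding never needs to raise an arc load by more than the largest demand. Goemans conjectured that it need not raise the total cost either.

In July 2026, \citet{Rybin} announced a counterexample with three terminals and seven vertices, obtained with ChatGPT. \citet{GXLL} subsequently determined all demands and fractional flows on this network that violate the conjecture for some costs. The answer, their Theorem~4.2, is a system of four strict inequalities, and we refer to it as the main theorem. Two further theorems accompany it. One shows that Rybin's network is the only member of a natural family on which the conjecture fails, and the other identifies the demand vectors that can occur.

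The sufficiency of the four inequalities is the same calculation that verifies Rybin's instance. The work lies in necessity: whenever one inequality fails, a cheap rounding must be found for every cost vector. The existing proof does this separately for each pattern of conflicts among the terminals. It is natural to ask whether one rounding rule can serve for all patterns.

We show that the systematic sampling of \citet{Madow} is such a rule. Each terminal has a long path and a shortcut path. We represent the share of its demand on the long path by an interval, place the three intervals end to end, and give the long path to the terminals whose intervals are hit by a random shift of the integers. This preserves the cost on average. If consecutive intervals are hit, their lengths were already large, so rounding them up overloads no arc. In a counterexample, therefore, the two outer intervals can be hit together, and the two outer terminals are in conflict. The first statement is one of the four inequalities. The second, applied with each terminal in the middle, gives the other three.

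Section~\ref{sec:model} fixes notation and reviews earlier work. Section~\ref{sec:shift} gives the rounding argument and its consequence for the topology. Section~\ref{sec:rybin} derives the flow and demand characterizations, and Section~\ref{sec:conclusion} concludes. The entire proof of the main theorem is in Sections~\ref{sec:selections}, \ref{sec:criterion}, and~\ref{sec:flows}. The appendices prove the two companion theorems.

\section{Problem formulation and preliminaries}\label{sec:model}

Let $\gG$ be a finite directed graph with a source $s$ and terminals $t_1,\ldots,t_k$ reachable from $s$. Terminal $t_i$ has demand $d_i>0$, and $D=\max_i d_i$.

\begin{definition}[Flows]
A \emph{fractional flow} $\vf$ assigns an amount $f_{i,p}\geq0$ to each $s$--$t_i$ path $p$, with $\sum_p f_{i,p}=d_i$ for each $i$. It is \emph{unsplittable} if it uses only one path per terminal. Its \emph{load} $x_e$ on an arc $e$ is the total amount on the paths through $e$. Given unit arc costs $l_e\geq0$, its cost is $\cost(\vf)=\sum_e l_e x_e$.
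\end{definition}

\subsection{Goemans's conjecture}

\begin{definition}[Admissibility and counterexamples]
Fix a fractional flow $\vf$ with loads $x_e$. An unsplittable flow is \emph{admissible} if its load on every arc $e$ is at most $x_e+D$. We call $\vf$ a \emph{counterexample} if, for some nonnegative unit arc costs, every admissible unsplittable flow costs strictly more than $\vf$.
\end{definition}

In the notation of \citet{GXLL}, the last condition says that $c_1^{\mathrm u}(\vf;\bm l)>c(\vf;\bm l)$ for some $\bm l\geq0$. Goemans's conjecture asserted that there are no counterexamples.

\subsection{Earlier work}

\subsubsection{Positive results}

The conjecture holds when the demands divide one another \citep{Skutella} and when the digraph is series--parallel \citep{MSW}. On planar acyclic digraphs, cost can be preserved if the allowance $D$ is doubled \citep{TVZ}. On general digraphs, \citet{KS} preserve cost with allowance $O(\log k)\cdot D$.

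A standard way to prove the conjecture in a special case is to write the fractional flow as an average of admissible unsplittable flows \citep{MSS}. We obtain the average from the sampling scheme of \citet{Madow}. The general idea of proving polyhedral statements by dependent randomized rounding is also well established \citep{BTV}.

\subsubsection{Rybin's counterexample and its analysis}

In Rybin's instance, any two of three free paths overload an arc, while the fractional shares on these paths sum to more than one. \citet{RHQ} verified the instance in Isabelle, and \citet{Afrasyab} encoded general independence systems by load constraints of this kind.

The only earlier proof of the main theorem that we know is that of \citet{GXLL}. It first moves all costs to the shortcut arcs and shows that two conflicting terminals have shares summing to less than one. It then describes the convex hull of the admissible routings in four situations: one or two conflicting pairs, no conflict at all, a conflict of the triple alone, and three conflicting pairs. The first situation uses the description of the stable-set polytope of a bipartite graph \citep{Chvatal}.

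We keep their setting, their expression for the arc loads, and their sufficiency argument, which follows Rybin's. The estimate in Equation~\eqref{eq:key} below also appears in their proof, for the selection of all three terminals. What we add is the observation that this estimate, combined with systematic sampling in a freely chosen order, proves necessity in one step.

\section{From a random shift to Rybin's topology}\label{sec:shift}

The rounding argument does not depend on where the shortcuts are placed. We therefore present it for the whole family of networks studied by \citet{GXLL}.

\subsection{Augmentations and selections}\label{sec:selections}

Start from the arborescence formed by the \emph{backbone} arcs $(s,u)$, $(u,v)$, $(v,w)$ and the arcs $(v,t_1)$, $(w,t_2)$, $(w,t_3)$. An \emph{augmentation} adds at most one \emph{shortcut} $(q_i,t_i)$ for each terminal, where $q_1\in\{s,u\}$ and $q_2,q_3\in\{s,u,v\}$. \emph{Rybin's network} is the augmentation with shortcuts
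\begin{equation}\label{eq:rybin}
(s,t_1),\quad (s,t_2),\quad (u,t_3).
\end{equation}

Let $z_i$ be the $s$--$t_i$ path in the arborescence. If $t_i$ has a shortcut, its only other path $r_i$ follows $z_i$ to $q_i$ and then takes the shortcut. Otherwise, put $r_i=z_i$. A fractional flow $\vf$ is determined by its \emph{shares}
\[
\alpha_i=f_{i,z_i}/d_i\in[0,1],\quad i=1,2,3.
\]
Every unsplittable flow has the form $\vf^Y$ for a \emph{selection} $Y\subseteq\{1,2,3\}$, where $t_i$ uses $z_i$ if $i\in Y$ and $r_i$ otherwise. We call $Y$ \emph{blocked} if $\vf^Y$ is not admissible.

An arc entering $t_i$ carries at most $d_i\leq D$, so only backbone arcs can be overloaded. The \emph{choice set} $S_e$ of a backbone arc $e$ consists of the indices $i$ such that $e$ lies on $z_i$ but not on $r_i$. Any other terminal has $e$ on both of its paths or on neither, and so contributes equally to $e$ in $\vf$ and in $\vf^Y$. Hence, $Y$ is blocked if and only if
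\begin{equation}\label{eq:blocked}
\sum_{m\in S_e\cap Y}d_m-\sum_{m\in S_e}\alpha_m d_m>D
\quad\text{for some backbone arc }e.
\end{equation}
In particular, every superset of a blocked selection is blocked. Since no single demand exceeds $D$, a pair $\{i,j\}$ is blocked if and only if
\begin{equation}\label{eq:pair}
d_i+d_j>\sum_{m\in S_e}\alpha_m d_m+D
\quad\text{for some choice set }S_e\supseteq\{i,j\}.
\end{equation}

\subsection{The rounding argument}\label{sec:criterion}

\begin{proposition}\label{prop:criterion}
A fractional flow $\vf$ on an augmentation is a counterexample if and only if all three pairs are blocked and $\alpha_1+\alpha_2+\alpha_3>1$.
\end{proposition}

\begin{proof}
\emph{Necessity.} Fix costs under which $\vf$ is a counterexample. Let $\{i,j\}$ be any pair, and let $h$ be the third index. On the real line, lay intervals $J_i,J_h,J_j$ of lengths $\alpha_i,\alpha_h,\alpha_j$ end to end in this order, each closed on the left and open on the right. Draw $\theta$ uniformly from $[0,1)$ and select
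\[
Y=\{m: J_m\text{ contains a point of }\theta+\mathbb Z\}.
\]
Each $m$ is selected with probability $\alpha_m$, so the expected cost of $\vf^Y$ is $\cost(\vf)$. Fix a value of $\theta$ for which $\cost(\vf^Y)\leq\cost(\vf)$. This $Y$ must be blocked, and Equation~\eqref{eq:blocked} gives
\begin{equation}\label{eq:key}
D<\sum_{m\in S_e\cap Y}(1-\alpha_m)\,d_m\leq D\sum_{m\in Y}(1-\alpha_m),
\qquad\text{so}\qquad
\sum_{m\in Y}\alpha_m<|Y|-1.
\end{equation}
Thus, $|Y|\geq2$, and the set $\bigcup_{m\in Y}J_m$ contains $|Y|$ points of $\theta+\mathbb Z$ but has length less than $|Y|-1$. It is therefore not an interval, which leaves only $Y=\{i,j\}$. Hence, $\{i,j\}$ is blocked. Moreover, the half-open interval $J_i\cup J_h\cup J_j$ contains two points of $\theta+\mathbb Z$, so its length $\alpha_1+\alpha_2+\alpha_3$ exceeds one.

\emph{Sufficiency.} By Equation~\eqref{eq:pair}, every terminal lies in a choice set and so has a shortcut. Give the shortcut of $t_i$ unit cost $1/d_i$, and give all other arcs cost zero. Since all pairs and their supersets are blocked, an admissible $\vf^Y$ has $|Y|\leq1$. Consequently,
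\[
\cost(\vf^Y)=3-|Y|\geq2>3-(\alpha_1+\alpha_2+\alpha_3)=\cost(\vf).\qedhere
\]
\end{proof}

Here, necessity was proved for arbitrary costs, whereas sufficiency used costs on the shortcuts alone. The cost reduction of \citet[Proposition~4.1]{GXLL}, which says that such costs always suffice, is thus a consequence of the proof and no longer a step in it.

\subsection{The unique topology}

The blocked pairs also determine where the shortcuts must be. This gives the first companion theorem, including the fact that fewer than three shortcuts never suffice, without listing the twelve classes of three-shortcut placements.

\begin{theorem}[{\citealp[Theorem~3.4]{GXLL}}]\label{thm:topology}
If an augmentation carries a counterexample for some positive demands, then it is Rybin's network, up to exchanging $t_2$ and $t_3$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:topology}.
\end{proof}

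\section{Which flows and demands give a counterexample}\label{sec:rybin}

We now fix Rybin's network and write $a=f_{1,z_1}$, $b=f_{2,z_2}$, and $c=f_{3,z_3}$. The fractional flows correspond to the points $(a,b,c)$ of $[0,d_1]\times[0,d_2]\times[0,d_3]$.

\subsection{Conditions on the flow}\label{sec:flows}

The main theorem is Proposition~\ref{prop:criterion} written in these coordinates.

\begin{theorem}[{\citealp[Theorem~4.2]{GXLL}}]\label{thm:main}
Let $d_1,d_2,d_3>0$. A fractional flow on Rybin's network is a counterexample if and only if
\begin{equation}\label{eq:system}
\begin{cases}
d_1+d_2>a+b+D,\\
d_1+d_3>a+b+c+D,\\
d_2+d_3>b+c+D,\\
a/d_1+b/d_2+c/d_3>1.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
The choice sets of $(s,u)$, $(u,v)$, and $(v,w)$ are $\{1,2\}$, $\{1,2,3\}$, and $\{2,3\}$. These are the smallest choice sets containing $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$, respectively, and the right-hand side of Equation~\eqref{eq:pair} can only grow with the set. The first three inequalities therefore say exactly that the three pairs are blocked. The fourth says that $\alpha_1+\alpha_2+\alpha_3>1$. Now apply Proposition~\ref{prop:criterion}.
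\end{proof}

Rybin's own instance illustrates the rounding. It has demands $(15,10,15)$ and shares $(1/3,2/5,1/3)$, and each shortcut costs $30$ when it carries its full demand. In the order $1,2,3$, the intervals fill $[0,16/15)$. With probability $14/15$, the shift selects one terminal, at cost $60$. With probability $1/15$, it selects the blocked pair $\{1,3\}$, at cost $30$. The average is the fractional cost $58$.

\subsection{Conditions on the demands}

The second companion theorem eliminates $a$, $b$, and $c$ from Equation~\eqref{eq:system}. Write the three demands in nonincreasing order as $D$, $\sigma D$, and $\rho D$, so that $0<\rho\leq\sigma\leq1$.

\begin{theorem}[{\citealp[Theorem~4.3]{GXLL}}]\label{thm:demand}
Rybin's network carries a counterexample with demands $(d_1,d_2,d_3)$ if and only if $d_2=\rho D$ and
\begin{equation}\label{eq:region}
\frac12<\rho<1
\quad\text{and}\quad
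\sigma>\frac{\rho^2}{3\rho-\rho^2-1}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:demand}.
\end{proof}

The original proof bounds a linear program in four separate cases. We borrow the multipliers and the extremal point of its last case. The other three cases become unnecessary once one notes that $d_2<a+b+c<\min\{d_1,d_3\}$ in every counterexample.

\section{Conclusion}\label{sec:conclusion}

The four inequalities of \citet{GXLL} are exactly the conditions under which systematic sampling can overload an arc for every order of the three terminals. This proves their characterization without describing the convex hull of the admissible selections. The argument is special to three terminals in one respect: among three intervals in a row, only one selection has a gap. With more terminals, selections without gaps are still admissible by the estimate in Equation~\eqref{eq:key}, but several selections have gaps, and we make no claim to a characterization there.

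\appendix

\section{Proof of Theorem~\ref{thm:topology}}\label{app:topology}

Both companion theorems use the following estimate. A version of it appears in one case of the topology proof of \citet{GXLL}.

\begin{lemma}\label{lem:smallest}
Let $\{h,i,j\}=\{1,2,3\}$ and $F=\alpha_1d_1+\alpha_2d_2+\alpha_3d_3$. If $\alpha_1+\alpha_2+\alpha_3>1$ and $d_i+d_j>F+D$, then $d_h<F<\min\{d_i,d_j\}$.
\end{lemma}

\begin{proof}
The hypotheses give $\min\{d_1,d_2,d_3\}<F<d_i+d_j-D\leq\min\{d_i,d_j\}$, so the minimum on the left is $d_h$.
\end{proof}

Consider a counterexample on an augmentation. By Proposition~\ref{prop:criterion}, the shares sum to more than one and every pair satisfies Equation~\eqref{eq:pair}. Fix a terminal of smallest demand. For the two pairs containing it, Lemma~\ref{lem:smallest} rules out $S_e=\{1,2,3\}$ in Equation~\eqref{eq:pair}. Hence, two different pairs are themselves choice sets.

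The set $S_{(s,u)}$ consists of the terminals with a shortcut from $s$, and $S_{(u,v)}$ consists of those with a shortcut from $s$ or $u$. Thus, $S_{(s,u)}\subseteq S_{(u,v)}$, while $1\notin S_{(v,w)}$. Each of $\{1,2\}$ and $\{1,3\}$ lies in a choice set, so $S_{(u,v)}=\{1,2,3\}$. Every terminal therefore has a shortcut from $s$ or $u$, and $S_{(v,w)}=\{2,3\}$. The second two-element choice set must be $S_{(s,u)}$, which is then $\{1,2\}$ or $\{1,3\}$. Up to exchanging $t_2$ and $t_3$, this is the placement in Equation~\eqref{eq:rybin}. \qed

\section{Proof of Theorem~\ref{thm:demand}}\label{app:demand}

By Theorem~\ref{thm:main}, we must decide when some fractional flow satisfies Equation~\eqref{eq:system}. For any such flow, Lemma~\ref{lem:smallest}, applied to the second and fourth inequalities, gives
\begin{equation}\label{eq:between}
d_2<a+b+c<\min\{d_1,d_3\}.
\end{equation}
So $d_2=\rho D$ is necessary. The system is unchanged by scaling and by exchanging $(d_1,a)$ with $(d_3,c)$. We may therefore take $(d_1,d_2,d_3)=(1,\rho,\sigma)$, and it becomes
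\begin{equation}\label{eq:normalized}
a+b<\rho,\qquad a+b+c<\sigma,\qquad b+c<\rho+\sigma-1,\qquad
\Phi:=a+\frac b\rho+\frac c\sigma>1.
\end{equation}

Put $\Delta=3-\rho-1/\rho-\rho/\sigma$. Since $\sigma\leq1$,
\[
\rho\Delta=(3\rho-\rho^2-1)-\rho^2/\sigma\leq(2\rho-1)(1-\rho).
\]
Thus, $\Delta>0$ forces $1/2<\rho<1$. In that range, $3\rho-\rho^2-1>0$, and $\Delta>0$ rearranges to the bound on $\sigma$ in Equation~\eqref{eq:region}. Hence, Equation~\eqref{eq:region} is equivalent to $\Delta>0$.

\paragraph{Necessity.}
Suppose that Equation~\eqref{eq:normalized} holds, and let $\mu=1+1/\sigma-1/\rho$. Comparing coefficients shows that
\[
\Phi-1=\Bigl(\frac1\rho-\frac1\sigma\Bigr)(a+b-\rho)+\Bigl(\frac1\rho-1\Bigr)(b+c-\rho)+\mu\,(a+b+c-\rho).
\]
The left-hand side is positive, and the first two terms on the right are nonpositive. Since $a+b+c>\rho$ by Equation~\eqref{eq:between}, we must have $\mu>0$. Inserting the three upper bounds of Equation~\eqref{eq:normalized} now gives
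\[
0<\Phi-1<\Bigl(\frac1\rho-1\Bigr)(\sigma-1)+\mu\,(\sigma-\rho)=\Delta.
\]

\paragraph{Sufficiency.}
Suppose that $\Delta>0$, so that $1/2<\rho<1$. Choose $\eta$ with $1/(1+\Delta)<\eta<1$, and set
\[
(a,b,c)=\eta\cdot(1-\rho,\;2\rho-1,\;\sigma-\rho)\in[0,1]\times[0,\rho]\times[0,\sigma].
\]
In each of the first three inequalities of Equation~\eqref{eq:normalized}, the right-hand side is positive and the left-hand side is $\eta$ times as large. Finally, $\Phi=\eta\,(1+\Delta)>1$. \qed

\end{document}
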